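# Primary frequency regulation with hysteretic loads: the critical band width for limit cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how wide the hysteresis band of an on-off load must be to exclude limit cycles in primary frequency control. We use the linearized lossless swing model with first order governors, and loads that switch instantaneously at fixed thresholds of the local frequency. Let $\kappa$ be the largest inertia-to-damping ratio in the network divided by the smallest. Suppose that each bus has at most one load, and that a load of size $d$ at a bus with damping $A$ has a band wider than $(2-1/\kappa+\pi^{-1}\ln\kappa)\,d/A$. Then, on every connected network, every solution switches finitely often and converges to an equilibrium. No communication is used. The factor is exact at $\kappa=1$ and asymptotically exact as $\kappa\to\infty$, as we show by constructing periodic solutions. For any number of loads per bus, with distinct thresholds, a width above $\kappa d/A$ suffices, where $d$ is the size of one device. In that case some power of $\kappa$ is necessary. The sufficient condition extends to higher order, input strictly passive linear generation dynamics. We also obtain a regional convergence theorem for sinusoidal power flows and a bound on the cost at equilibrium.

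## I. Introduction

**Motivation and literature review:** When controllable demand varies continuously, local frequency feedback steers a lossless network to an optimal power allocation [5], [6]. Many appliances, however, can only be on or off. A single switching threshold makes them chatter, and the usual remedy is hysteresis. In secondary control this preserves stability, since the frequency returns to its nominal value, outside every band [2]. In primary control the frequency may remain inside a band.

Kasis, Monshizadeh and Lestas [1] studied this situation. They found a band width that guarantees the existence of equilibria, and they observed limit cycles in simulations. To obtain convergence they changed the controller: each load also receives the aggregate demand, and some loads are forbidden to switch off. Related studies treat hierarchical coordination in secondary control [3] and large populations of thermostatic loads [4]. The question about the unmodified device remained: *how wide must its band be, if it is to be connected to an arbitrary network?*

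Hysteretic feedback also has a classical theory. Popov-type criteria are given in [7]–[10], and periodic relay oscillations are analyzed by Tsypkin's method [11], [12]. We borrow two ideas from this theory: the sign of the output derivative at a switch, and the use of frequency dependent multipliers [13]. Using one multiplier for all buses, to obtain a condition independent of the topology, is in the spirit of [14]. To our knowledge, these works do not determine the critical width for power networks.

**Contribution:** For the linear model of [1], let $H(\kappa)$ be the critical width, in units of load size over local damping, for networks with heterogeneity at most $\kappa$ and at most one load per bus. Our main result is

$$H(1)=1,\qquad H(\kappa)=\frac1\pi\ln\kappa+O(\ln\ln\kappa)\quad(\kappa\to\infty).$$

It has two parts, and two further results accompany it.

1. An explicit width condition makes the plain hysteresis scheme globally convergent, with a bound on the number of switches (Theorem 1).
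2. Periodic solutions on star networks show that the logarithm and the constant $1/\pi$ are necessary (Theorem 2).
3. With many loads per bus and distinct thresholds, the required width still scales with the size of a single device. Its dependence on $\kappa$ changes from logarithmic to polynomial (Theorem 3).
4. For bands wider than an explicit multiple of the device size, the allocation cost of [1] extends to a Lyapunov function. This yields convergence with sinusoidal flows under explicit conditions on the initial state (Theorem 4).

**Paper structure:** Section II gives the model and Section III the convergence result. Section IV concerns limit cycles. Section V treats the allocation cost and sinusoidal flows, and Section VI concludes. All proofs are in the Appendix.

### A. Notation

The imaginary unit is $\mathrm i$, and $v^*$ is the conjugate transpose of $v$. Real and imaginary parts of matrices are taken entrywise. We write $f(t^-)$ for a left limit and $\operatorname{Var}f$ for the total variation on $[0,\infty)$. In a formula about a load $l$, the index $j$ denotes its bus.

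## II. Network model

The network is a connected graph $(N,E)$ with an arbitrary orientation. As in [1], lines are lossless, voltage magnitudes are fixed, and

$$
\begin{aligned}
\dot\eta_{ij}&=\omega_i-\omega_j,\qquad p_{ij}=B_{ij}\eta_{ij},\\
M_j\dot\omega_j&=-p^L_j+p^M_j-d^u_j-d^c_j-\sum_{k:(j,k)\in E}p_{jk}+\sum_{i:(i,j)\in E}p_{ij}.
\end{aligned}\tag{1}
$$

Here $\omega_j$ is the frequency deviation, $\eta_{ij}$ the angle difference, $M_j>0$ the inertia and $B_{ij}>0$ the susceptance. The terms $p^M_j$, $d^u_j$ and $d^c_j$ are generation, uncontrollable frequency dependent demand and controllable demand. The demand $p^L_j$ is an arbitrary constant.

### A. Generation and uncontrollable demand dynamics

The model of [1] is

$$\tau_j\dot p^M_j=-p^M_j-\alpha_j\omega_j,\qquad d^u_j=A_j\omega_j,\tag{2}$$

with $\tau_j,\alpha_j,A_j>0$. For this model we set

$$T=\max_j\frac{M_j}{A_j},\qquad \kappa=\frac{\max_j M_j/A_j}{\min_j M_j/A_j},$$

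and call $\kappa$ the *heterogeneity*. Theorem 1 allows a larger class of dynamics.

**Assumption 1.** The signal $d^u_j-p^M_j$ is the output of an asymptotically stable, finite dimensional, linear time-invariant system with input $\omega_j$ and transfer function $g_j$. There are constants $A_j>0$ and $T>0$ such that, for all $j$ and all $\nu>0$,

$$\operatorname{Re}g_j(\mathrm i\nu)\ge A_j,\qquad M_j+\frac{\operatorname{Im}g_j(\mathrm i\nu)}{\nu}\le T\operatorname{Re}g_j(\mathrm i\nu).\tag{3}$$

The first inequality is input strict passivity. Whenever it holds, the second holds for large $T$, because $\operatorname{Im}g_j(\mathrm i\nu)/\nu$ is bounded. For (2) we have $g_j(s)=A_j+\alpha_j/(1+\tau_js)$, so (3) holds with the $A_j$ and $T$ already defined. We write $\mathcal D=\sum_jg_j(0)$.

## III. Hysteresis on controllable loads

Bus $j$ carries a finite, possibly empty, set $\mathcal L_j$ of loads. Load $l$ has size $d_l>0$, state $\sigma_l\in\{0,1\}$ and thresholds $\omega^0_l<\omega^1_l$. Set

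$$d^c_j=\sum_{l\in\mathcal L_j}d_l\sigma_l,\qquad U_j=\sum_{l\in\mathcal L_j}d_l,\qquad h_l=\omega^1_l-\omega^0_l,\qquad \gamma_l=\frac{\omega^0_l+\omega^1_l}{2}.$$

**Definition 1.** A *solution* is a pair $(x,\sigma)$ on $[0,\infty)$, where $x$ collects the continuous states. The function $x$ is continuous. The function $\sigma$ is right-continuous, with finitely many jumps in bounded intervals. The differential equations hold between jumps, and for every load:

- $\omega_j\le\omega^1_l$ while $\sigma_l=0$, and $\omega_j\ge\omega^0_l$ while $\sigma_l=1$;
- $\sigma_l$ jumps to $1$ only when $\omega_j\ge\omega^1_l$, and to $0$ only when $\omega_j\le\omega^0_l$.

An *equilibrium* is a constant solution.

This is the scheme of [1, Section IV], after any initial jumps that make $\sigma$ consistent with $\omega$. A load that only touches a threshold may or may not switch. Solutions exist from every consistent initial state, since $\dot\omega$ is bounded on bounded intervals and a load must cross its band between two switches.

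**Assumption 2.** Loads at the same bus have pairwise distinct upper thresholds and pairwise distinct lower thresholds.

This is automatic with one load per bus. It prevents several devices from acting as one large device.

At a switch of load $l$ at a time $t>0$, let $\chi=1$ if the load turns on and $\chi=-1$ if it turns off. The threshold is reached from the side on which the previous state is allowed. Hence

$$\chi\,(\omega_j(t)-\gamma_l)=h_l/2,\qquad \chi\,\dot\omega_j(t^-)\ge0.\tag{4}$$

### A. Controller design

**Design Condition 1.** For some $\varepsilon\in(0,T]$, common to all loads,

$$h_l>h_l^\star:=\frac{\varepsilon d_l}{M_j}+\frac{U_j}{A_j}\Big(1-\frac{\varepsilon}{T}+\frac1\pi\ln\frac T\varepsilon\Big).\tag{5}$$

Once the two constants $\varepsilon$ and $T$ are agreed, (3) and (5) can be checked at each bus separately. They involve neither the topology, the susceptances nor the demand.

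### B. Stability analysis

For a given solution, let $n_l$ be the total number of switches of load $l$. Let $\omega^f$ be the frequency response from the same initial state with all loads frozen at $\sigma(0)$. It converges exponentially to a common value $\omega^f_\infty$ (Lemma 1). Thus $y=\omega^f+\varepsilon\dot\omega^f$ has finite variation.

**Theorem 1.** *Consider (1) under Assumptions 1 and 2 and Design Condition 1. Every solution has finitely many switches and converges to an equilibrium. Moreover,*

$$\sum_l n_ld_l\,(h_l-h_l^\star)\le2\sum_ld_l\big(\operatorname{Var}y_j+|\omega^f_\infty-\gamma_l|\big).\tag{6}$$

**Corollary 1.** *For (1), (2), every solution has finitely many switches and converges to an equilibrium in each of the following cases.*

*(a) Each bus has at most one load, and*
$$h_l>\Big(2-\frac1\kappa+\frac{\ln\kappa}{\pi}\Big)\frac{d_l}{A_j}\quad\text{for all }l.$$

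*(b) Assumption 2 holds, and $h_l>Td_l/M_j$ for all $l$. The latter is true if $h_l>\kappa d_l/A_j$.*

**Remark 1.** The factor in (a) is below $3.5$ for $\kappa=100$ and below $5$ for $\kappa=10^4$. In (b), neither the number of devices nor their total capacity appears. For example, take a 100 MVA, 50 Hz base with $M_j=10$ s and $T=20$ s. A 2 kW device then needs a band wider than 2 mHz, however many such devices are connected.

## IV. Limit cycle behavior

We now ask whether these widths are necessary.

**Definition 2.** Consider all systems (1), (2) with heterogeneity at most $\kappa$ and at most one load per bus. The *critical width* $H(\kappa)$ is the supremum of the numbers $c$ for which one of these systems satisfies $h_l\ge c\,d_l/A_j$ for all $l$ and has a solution with infinitely many switches. Define $H_\infty(\kappa)$ in the same way, allowing any number of loads per bus subject to Assumption 2.

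**Theorem 2.** *We have $H(1)=1$. There is an absolute constant $C$ such that, for all sufficiently large $\kappa$,*

$$\frac{\ln\kappa}{\pi}-C\ln\ln\kappa\le H(\kappa)\le\frac{\ln\kappa}{\pi}+2.$$

*The lower bounds are witnessed by periodic solutions of networks with a single load: one bus for $\kappa=1$, and stars for large $\kappa$.*

In particular, no rule $h_l\ge c\,d_l/A_j$ with a universal constant $c$ excludes limit cycles.

**Remark 2.** By [1, Theorem 2], a width of $d_l/\mathcal D$ guarantees that an equilibrium exists. The star networks of Theorem 2 satisfy this condition, so their periodic solutions coexist with equilibria. The single bus example works for every droop gain, provided the governor is slow enough. A large droop gain therefore cannot replace damping in the width condition.

**Remark 3.** The logarithm has a simple source. Suitably tuned machines can make the frequency at the load bus respond to each of $K$ harmonics with a lag of $45^\circ$. The harmonics of a square wave then add up to a peak at the switching instant, with height proportional to $\sum_{k\le K}1/k$. The heterogeneity limits the number of harmonics that can be used.

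For populations of devices the answer is qualitatively different.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for all sufficiently large $\kappa$,*

$$c\,\kappa^{1/48}\le H_\infty(\kappa)\le\kappa.$$

*More precisely, for every large $m$ there is a star network (1), (2) with heterogeneity at most $m^{24}$ that has a periodic solution in which all loads switch. Its center has damping $1$ and carries $m$ unit loads with distinct thresholds and widths at least $c'\sqrt m$, for an absolute constant $c'>0$.*

Thus $U_j$ cannot be replaced by $d_l$ in (5). The exponent $1/48$ is not optimized.

## V. Optimal power allocation with hysteretic loads

Throughout this section we use (2). The allocation problem of [1] is to minimize

$$\mathcal C(p^M,\sigma,d^u)=\sum_j\Big(\frac{(p^M_j)^2}{2\alpha_j}+\frac{(d^u_j)^2}{2A_j}\Big)+\sum_l\gamma_ld_l\sigma_l\tag{7}$$

over binary $\sigma$ and real $p^M,d^u$, subject to $\sum_jP_j=0$. Here $P_j=p^M_j-d^u_j-d^c_j-p^L_j$ is the net injection. The form (7) corresponds to centering each band on the cost per unit of its load. Let $\mathcal C^{\rm opt}$ be the minimum.

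### A. The cost as a Lyapunov function

Now let $p_{ij}=B_{ij}\sin\eta_{ij}$, where $\eta_{ij}=\theta_i-\theta_j$ and $\dot\theta=\omega$. Define

$$
\begin{aligned}
V={}&\mathcal C\big(p^M,\sigma,(A_j\omega_j+M_j\dot\omega_j)_j\big)+\frac T2\sum_{(i,j)\in E}B_{ij}\dot\eta_{ij}^2\cos\eta_{ij}\\
&+\sum_j\Big[\frac{M_j}{2}\Big(T-\frac{M_j}{A_j}\Big)\dot\omega_j^2+\frac{T\tau_j}{2\alpha_j}(\dot p^M_j)^2\Big].
\end{aligned}\tag{8}
$$

The derivatives are evaluated from the differential equations, so $V$ is a function of the state. The first term counts inertial power as uncontrollable demand, which makes the allocation feasible at every instant. At an equilibrium, $V$ equals the cost.

**Theorem 4.** *Consider (1), (2) with sinusoidal flows. Let Assumption 2 hold and let $h_l>Td_l/M_j$ for all $l$. Fix $\bar\eta\in(0,\pi/2)$ and a solution with $|\eta_{ij}(0)|\le\bar\eta$ on all lines. Put $E_0=V(0)-\mathcal C^{\rm opt}$, and assume that:*

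*(i) for every feasible allocation with cost at most $V(0)$, the power flow equations with injections $P$ have a solution whose line angle differences are at most $\bar\eta$ in modulus;*

*(ii) $TE_0\sin^2\bar\eta<2B_{ij}\cos^3\bar\eta$ on every line.*

*Then $|\eta_{ij}|\le\bar\eta$ for all times, $V$ is nonincreasing, and the solution converges to an equilibrium with cost at most $V(0)$. Furthermore,*

$$\sum_ln_ld_l\Big(h_l-\frac{Td_l}{M_j}\Big)\le2E_0.\tag{9}$$

*For linear flows, with $\cos\eta_{ij}$ replaced by $1$ in (8), the monotonicity of $V$ and (9) hold for every solution, without (i) and (ii).*

### B. Cost at equilibrium

**Proposition 1.** *For either flow model, every equilibrium, with frequency $\omega^\star$, satisfies*

$$\mathcal C-\mathcal C^{\rm opt}\le\frac12\sum_{l:\,|\gamma_l-\omega^\star|\le h_l/2}d_lh_l .$$

**Remark 4.** With $h_l=2Td_l/M_j$, the gap is at most $T\max_l(d_l/M_j)\sum_jU_j$. It vanishes when a fixed capacity is divided among ever smaller devices. The bound $\max_ld_l^2/(2\mathcal D)$ of [1, Theorem 5] is generally smaller, but it uses the aggregate demand and a central ranking of the loads.

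## VI. Conclusion

Plain hysteresis is globally convergent in the linear swing model once the bands exceed a locally checkable width. For one load per bus, we found the critical width exactly in homogeneous networks and to leading order in heterogeneous ones. For populations with distinct thresholds, a width proportional to the device size suffices, and its dependence on heterogeneity is polynomial.

The exact exponent for populations remains open. We have not studied whether the constructed periodic solutions are attracting. Measurement delays, filtering and buses without inertia are outside our model.

## Appendix

Let $M$, $A$ and $g(s)$ be the diagonal matrices of the bus quantities, and $B$ that of the susceptances. Let $\mathcal E$ be the incidence matrix and $L=\mathcal EB\mathcal E^T$. Put

$$Y(s)=sM+g(s)+L/s,\qquad G(s)=Y(s)^{-1}.$$

The transfer matrix from $-d^c$ to $\omega$ is $G$, and it is symmetric.

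**Lemma 1.** *Under Assumption 1, if $\sigma$ is held constant, the state of (1) converges exponentially. The matrix $G$ is stable, and $G(0)=\mathbf 1\mathbf 1^T/\mathcal D$.*

*Proof.* Write $\eta=\mathcal E^T\theta+\eta^c$ with $\mathcal EB\eta^c=0$. The component $\eta^c$ is constant and does not affect $\omega$, so we restrict to $\eta\in\operatorname{im}\mathcal E^T$.

By the minimum principle, $\operatorname{Re}g_j\ge A_j$ on the closed right half plane. An eigenvector with eigenvalue $s\ne0$, $\operatorname{Re}s\ge0$, satisfies $Y(s)\omega=0$. Since $\operatorname{Re}\,\omega^*Y(s)\omega\ge\omega^*A\omega$, we get $\omega=0$, and then all other components vanish.

For $s=0$, the frequency is a multiple of $\mathbf 1$, and summing the bus equations shows that it is zero. Then $\mathcal EB\eta=0$, so $\eta=0$. The restricted system is therefore Hurwitz. Summing the steady state equations gives $G(0)$. ∎

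The next lemma produces the constant $1/\pi$.

**Lemma 2.** *Under Assumption 1, for $0<\varepsilon\le T$, $\nu>0$ and every complex vector $v$,*

$$-v^*\Big(\frac{\operatorname{Im}G(\mathrm i\nu)}{\nu}+\varepsilon\operatorname{Re}G(\mathrm i\nu)\Big)v\le\psi(\nu)\,v^*A^{-1}v,$$

*where*

$$\psi(\nu)=\frac{T-\varepsilon}{1+T^2\nu^2}+\frac1\pi\int_\varepsilon^T\frac{dr}{1+r^2\nu^2}.$$

*Proof.* Let $v\ne0$ and $w=G(\mathrm i\nu)v$, and write $w^*Y(\mathrm i\nu)w=X+\mathrm iZ$. By (3) and $L\succeq0$, we have $X\ge w^*Aw>0$ and $Z=r\nu X$ for some $r\le T$.

Since $G$ is symmetric, its real and imaginary parts are real symmetric matrices. From $v^*Gv=X-\mathrm iZ$, the left side of the claim equals $(r-\varepsilon)X$. By Cauchy–Schwarz,

$$X^2(1+r^2\nu^2)=|w^*v|^2\le X\,v^*A^{-1}v.$$

It therefore suffices to prove that

$$\frac{r-\varepsilon}{1+r^2\nu^2}\le\psi(\nu)\qquad(\varepsilon\le r\le T).\tag{10}$$

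Put $a=\arctan\varepsilon\nu$, $u=\arctan r\nu$ and $b=\arctan T\nu$. After multiplication by $\nu$, (10) reads $f(u)\le f(b)+(b-a)/\pi$, where

$$f(u)=(\tan u-\tan a)\cos^2u=\frac{\sin(2u-a)-\sin a}{2\cos a}.$$

Let $\delta=\pi/4-a/2$. The function $f$ increases on $[a,a+\delta]$ and attains its maximum at $a+\delta$. If $b\le a+\delta$, we are done. Otherwise $b=a+\delta+\xi$ with $0<\xi<\delta\le\pi/4$. Since $\cos a=\sin2\delta$,

$$f(u)-f(b)\le\frac{\sin^2\xi}{\sin2\delta}\le\frac{\tan\xi}{2}\le\frac{2\xi}{\pi}\le\frac{\xi+\delta}{\pi}=\frac{b-a}{\pi}.\qquad∎$$

*Proof of Theorem 1.* Fix a finite horizon. Let $0<t_1<t_2<\cdots$ be the switching times within it, and let $\Delta_k$ be the jump of the vector $d^c$ at $t_k$. For now, $n_l$ counts only the switches within the horizon.

*Step 1: a lower bound from the switching rule.* Let $S$ be the step response of $G$ and put $\Phi=S+\varepsilon\dot S$. Then $\Phi$ is symmetric, $\Phi(0)=\varepsilon M^{-1}$ and $\Phi(\infty)=G(0)$. By superposition,

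$$(\omega+\varepsilon\dot\omega)(t_k^-)=y(t_k)-\sum_{m<k}\Phi(t_k-t_m)\Delta_m.$$

Define

$$Q=-\sum_k\sum_{m<k}\Delta_k^T\Phi(t_k-t_m)\Delta_m.$$

By (4), each switch of load $l$ satisfies $\chi(\omega_j+\varepsilon\dot\omega_j(t^-)-\gamma_l)\ge h_l/2$. Multiplying by $d_l$ and summing over all switches gives

$$\frac12\sum_ln_ld_lh_l\le Q+\sum_ld_l\sum_{\text{switches of }l}\chi\,(y_j(t)-\gamma_l).$$

The signs $\chi$ of one load alternate. Pair consecutive switches, and compare any unpaired last switch with $t=\infty$. This yields

$$\frac12\sum_ln_ld_lh_l\le Q+\sum_ld_l\big(\operatorname{Var}y_j+|\omega^f_\infty-\gamma_l|\big).\tag{11}$$

*Step 2: an upper bound from the network.* Let $R(t)=\Phi(|t|)-G(0)$. This function is continuous and decays exponentially. Its Fourier transform is

$$\hat R(\nu)=2\Big(\frac{\operatorname{Im}G(\mathrm i\nu)}{\nu}+\varepsilon\operatorname{Re}G(\mathrm i\nu)\Big).$$

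The transform is even and $O(\nu^{-2})$, so Fourier inversion applies. Put $\mu(\nu)=\sum_k\Delta_ke^{-\mathrm i\nu t_k}$. Symmetrizing $Q$ and using Lemma 2,

$$
\begin{aligned}
2Q&=\varepsilon\sum_k\Delta_k^TM^{-1}\Delta_k-\frac{\big(\mathbf 1^T\sum_k\Delta_k\big)^2}{\mathcal D}-\frac1{2\pi}\int_{\mathbb R}\mu^*\hat R\mu\,d\nu\\
&\le\varepsilon\sum_k\Delta_k^TM^{-1}\Delta_k+\sum_j\frac1{\pi A_j}\int_{\mathbb R}\psi\,|\mu_j|^2\,d\nu .
\end{aligned}\tag{12}
$$

By (4) and Assumption 2, at any instant at most one load at a bus turns on and at most one turns off. Hence the first sum in (12) is at most $\varepsilon\sum_ln_ld_l^2/M_j$.

For the second sum, take one load, with switching times $t'_k$ and alternating signs $\chi_k$. For every $r>0$,

$$\frac1\pi\int_{\mathbb R}\frac{\big|\sum_k\chi_ke^{-\mathrm i\nu t'_k}\big|^2}{1+r^2\nu^2}\,d\nu=\frac1r\sum_{k,m}\chi_k\chi_me^{-|t'_k-t'_m|/r}\le\frac{n_l}{r}.$$

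Indeed, for fixed $k$, the sum over $m=k-1,k-2,\dots$ is alternating, has terms of decreasing size, and starts with a negative term. Cauchy–Schwarz over the loads at bus $j$ now gives

$$\frac1\pi\int_{\mathbb R}\frac{|\mu_j|^2}{1+r^2\nu^2}\,d\nu\le\frac{U_j}{r}\sum_{l\in\mathcal L_j}n_ld_l.$$

Inserting the definition of $\psi$ into (12), we obtain $2Q\le\sum_ln_ld_lh_l^\star$.

*Step 3: convergence.* Together with (11), this proves (6) on every finite horizon. The right side of (6) does not depend on the horizon, so there are finitely many switches. After the last one, $x$ converges by Lemma 1. The constraints in Definition 1 are closed, so the limit is an equilibrium. ∎

*Proof of Corollary 1.* For (a), take $\varepsilon=T/\kappa$ and use $\varepsilon/M_j\le1/A_j$ and $U_j=d_l$. For (b), take $\varepsilon=T$. ∎

The lower bounds use a network synthesis step in the manner of Foster [15]. Write $G_k$ for the diagonal entry of $G(\mathrm ik)$ at the center of a star.

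**Lemma 3.** *Let $K$ be a positive odd integer, and let $T\ge1$ and $M_0,\rho>0$. For odd $k\le K$, let $z_k$ satisfy*

$$\operatorname{Re}(1/z_k)\ge\rho,\qquad T\operatorname{Re}z_k\ge6|\operatorname{Im}z_k|.$$

*There is a star network (1), (2) whose center has inertia $M_0$ and damping $1$, whose leaves all have inertia-to-damping ratio $T$, and for which*

$$\frac1{G_k}=1+\mathrm ikM_0+z_k\mathbb 1_{k\le K}+e_k,\qquad|e_k|\le\frac{5(1+\ln K)}{\rho T},$$

*for all odd $k\ge1$.*

*Proof.* First omit the governors. A leaf with damping $A'$, inertia $TA'$ and line susceptance $B'$ adds $1/Z(\nu)$ to the reciprocal of the center entry of $G(\mathrm i\nu)$, where

$$Z(\nu)=\frac{\mathrm i\nu}{B'}+\frac1{A'(1+\mathrm iT\nu)}.$$

For each odd $k\le K$, write $1/z_k=a+\mathrm ib$, so that $a\ge\rho$ and $|b|\le Ta/6$. Attach a leaf with

$$A'=\frac1{a(1+T^2k^2)},\qquad \frac k{B'}=b+Tka>0.$$

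Then $Z(k)=1/z_k$. At any other positive odd integer $\nu$,

$$\operatorname{Im}Z(\nu)=\frac{\nu b}{k}+T\nu a\,\frac{T^2(\nu^2-k^2)}{1+T^2\nu^2}.$$

The second term has modulus at least $Ta|\nu-k|/2$. The first has modulus at most $Ta|\nu-k|/4$, since $\nu/k\le\frac32|\nu-k|$. Thus $|1/Z(\nu)|\le4/(\rho T|\nu-k|)$. Summing over the leaves bounds the error by $4(1+\ln K)/(\rho T)$.

Finally, add governors with $\tau_j=1$ and $\alpha_j=\alpha$. The center term changes by at most $\alpha$. Each $Z$ changes by at most $\alpha/A'^2$, and $|Z|$ is bounded away from zero on the real line. The additional error therefore tends to zero with $\alpha$, uniformly in $k$. ∎

**Constructing periodic solutions.** Place unit loads at the center. Prescribe that load $l$ is on during $[t_l,t_l+\pi)$ modulo $2\pi$. Let $v$ be the resulting demand minus its mean, so that $v(t+\pi)=-v(t)$.

The linear network has a periodic response with center frequency $\bar\omega+w(t)$. Here $w(t+\pi)=-w(t)$, and $\hat w_k=-G_k\hat v_k$ for odd $k\ge1$. Suppose that

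$$w(t)<w(t_l)\quad\text{for }t\in[t_l-\pi,t_l)\text{ and every }l.\tag{13}$$

Then this response is a solution in the sense of Definition 1, with thresholds $\bar\omega\pm w(t_l)$ and widths $2w(t_l)$. The choice of $p^L$ sets $\bar\omega$ arbitrarily, so the thresholds can be made positive, as required in [1].

*Proof of Theorem 2.* The upper bounds follow from Corollary 1(a). For the lower bounds take one load with $t_1=0$. All sums over $k$ below run over positive odd integers. We have $v(t)=\frac2\pi\sum_k\sin(kt)/k$.

Let $w_0$ be the periodic solution of $M_0\dot w_0+w_0=-v$. It has a positive derivative, bounded away from zero, on $(-\pi,0)$, and $2w_0(0)=\tanh(\pi/(2M_0))$. With $F_k=G_k-1/(1+\mathrm ikM_0)$,

$$w(t)=w_0(t)-\frac2\pi\sum_k\frac{\operatorname{Im}(F_ke^{\mathrm ikt})}{k}.\tag{14}$$

*The case $\kappa=1$.* Take a single bus with damping $1$, any droop gain $\alpha$ and governor time constant $\tau$. Since $|\alpha/(1+\mathrm ik\tau)|\le\alpha/\tau$, we have $\sum_k|F_k|\to0$ as $\tau\to\infty$. Hence $w-w_0\to0$ in $C^1$, and (13) holds for large $\tau$. The width tends to $\tanh(\pi/(2M_0))$. Letting $M_0\to0$ gives $H(1)\ge1$.

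*Large $\kappa$.* Let $K$ be large and odd, and put $\delta=1/\ln K$. Apply Lemma 3 with

$$\frac1{z_k}=\delta-\mathrm i,\qquad\rho=\delta,\qquad M_0=\frac\delta K,\qquad T=\frac{5(1+\ln K)}{\delta^3}.$$

Then $|e_k|\le\delta^2$, and the heterogeneity is $T/M_0=O(K\ln^5K)$.

For $k\le K$ we have $|1/G_k-(1+\mathrm i)|\le3\delta$ and $kM_0\le\delta$. For $k>K$ we have $|F_k|\le2\delta^2/(1+k^2M_0^2)$. Consequently,

$$\Big|F_k+\frac{1+\mathrm i}{2}\Big|\le4\delta\quad(k\le K),\qquad\sum_{k>K}|F_k|\le\pi\delta K.$$

For $0<r\le\pi$, put $c_k=1-\cos kr+\sin kr$. Use (14), the monotonicity of $w_0$, and $|1-e^{-\mathrm ikr}|\le\min(2,kr)$. Since $\min(2,kr)/k$ is nonincreasing in $k$, we obtain

$$\frac\pi2\big(w(0)-w(-r)\big)\ge\sum_{k\le K}\frac{c_k/2-4\delta\min(2,kr)}{k}-\pi\delta\min(2,Kr).\tag{15}$$

For $r<\pi$, the sum of $c_k$ over the first $n$ odd integers is

$$\Sigma_n=n-\frac{\sin nr\,(\cos nr-\sin nr)}{\sin r}.$$

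We claim that $\Sigma_n\ge\frac n2\min(1,nr)$.

- If $nr\le\pi/2$, use $0\le\sin nr/\sin r\le n$ and $\cos nr-\sin nr\le1-2nr/\pi$.
- If $nr>\pi/2$, use $\Sigma_n\ge n-\sin(2nr)/(2\sin r)$, and put $r'=\min(r,\pi-r)$. When $nr'\ge\pi/2$, the subtracted term is at most $\pi/(4r')\le n/2$. Otherwise $r'=\pi-r$, and the subtracted term is nonpositive.

This proves the claim. The sum of $\min(2,kr)$ over the same integers is at most $2n\min(1,nr)$. For $\delta\le1/64$, the partial sums of the numerators in (15) are therefore at least $\frac n8\min(1,nr)$.

Summation by parts with the decreasing weights $1/k$ shows that the sum in (15) is at least $1/K$ times its last partial sum of numerators. With $n=(K+1)/2$, this is at least $\frac1{32}\min(2,Kr)$. The right side of (15) is thus positive for large $K$.

At $r=\pi$ we have $c_k=2$. Using $\sum_{k\le K}1/k\ge\frac12\ln K$ in (15),

$$h=w(0)-w(-\pi)\ge\frac{(1-8\delta)\ln K}{\pi}-4\delta=\frac{\ln K}{\pi}-O(1).$$

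Hence (13) holds. For a given large $\kappa$, choose $K$ as large as the heterogeneity permits. Then $\ln K=\ln\kappa-O(\ln\ln\kappa)$, which gives the lower bound. ∎

*Proof of Theorem 3.* The upper bound is Corollary 1(b). For the lower bound we design a waveform and then realize it with Lemma 3. Implied constants do not depend on $m$.

*Step 1: the waveform.* Let $\lambda=\pi/(2m)$ and $t_l=-\pi/4+(l-\frac12)\lambda$ for $1\le l\le m$. Let $\bar v$ be the average of $v$ over a centered window of length $\lambda$. Then $\bar v(t)=t/\lambda$ on $[-\pi/4,\pi/4]$, and $\bar v=v=m/2$ on $[\pi/4,3\pi/4]$.

Fix a smooth even function $\varphi$ supported in $(-\frac12,\frac12)$, with $\varphi(0)=1$ and $\int\varphi=0$. Define $J(t)=\sum_lt_l\,\varphi((t-t_l)/\lambda)$ on $[-\pi/2,\pi/2]$, and extend it by $J(t+\pi)=-J(t)$. For a small absolute constant $b>0$, put $q=b\lambda/2$, $\beta=\sqrt q/4$, and

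$$W(t)=\beta\,\bar v(t+\pi/2)-q\,v(t)-\tfrac12\big(v(t)-\bar v(t)\big)+bJ(t).$$

On $[-\pi/4,\pi/4]$ the first term is constant. If $b$ is small, the slope of $W$ between the points $t_l$ is at least $1/(4\lambda)$. On $[-3\pi/4,-\pi/4]$ the slope is $\beta/\lambda$, and $W$ is continuous at $-\pi/4$. On $[-5\pi/4,-3\pi/4]$ we have $W=-\beta m/2+O(1)$. For large $m$, these facts give three properties.

- (W1) $W(t_l^-)=\beta m/2+O(1)$, and $W(t_{l+1}^-)-W(t_l^-)=b\lambda-q=q$.
- (W2) On $(t_l-\lambda,t_l)$, $W$ is continuous, with slope between $\beta/\lambda$ and $O(m)$.
- (W3) $W\le W(t_l^-)-q$ on $[-5\pi/4,\,t_l-\lambda/2]$.

*Step 2: its harmonics.* For odd $k\ge1$ we have $\mathrm ik\hat v_k=D(k)/\pi$, where

$$D(k)=\sum_le^{-\mathrm ikt_l}=\frac{\sin(k\pi/4)}{\sin(k\lambda/2)}.$$

Here $|\cot(k\pi/4)|=1$ and $|\sin(k\lambda/2)|\ge\sin(\lambda/2)$. Thus $D(k)\ne0$ and $|D'(k)/D(k)|\le3$. It follows that

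$$|\hat J_k/\hat v_k|=|k\lambda\,\hat\varphi(k\lambda)|\,|D'(k)/D(k)|=O\big(\min\{(k\lambda)^2,(k\lambda)^{-1}\}\big).$$

Put $s_k=\sin(k\lambda/2)/(k\lambda/2)$ and $a_k=(1-s_k)/2\in(0,0.61]$. Then $\hat W_k=-\Gamma_k\hat v_k$, with

$$\Gamma_k=q+a_k-\beta\,\mathrm i^ks_k-b\,\hat J_k/\hat v_k.$$

Since $a_k$ is bounded below by a multiple of $\min\{1,(k\lambda)^2\}$, we can fix $b$ so that the last term has modulus at most $a_k/50$. For large $m$,

$$\operatorname{Re}\Gamma_k\ge q+0.98a_k,\qquad|\Gamma_k|^2\le\tfrac54(1.02a_k)^2+5(q+\beta)^2\le0.8a_k+q/2.$$

Hence $\operatorname{Re}(1/\Gamma_k)\ge1.2$ and $|\Gamma_k|\ge q$. Also $|\Gamma_k-\Gamma_\infty|=O(m/k)$, where $\Gamma_\infty=q+\frac12$.

*Step 3: realization.* Let $\zeta=m^{-4}$, and let $\tilde W$ be the periodic solution of $\zeta\dot{\tilde W}+\tilde W=W$. Its coefficients are $-\hat v_k/Y_k$, where

$$Y_k=\frac{1+\mathrm ik\zeta}{\Gamma_k}=1+\mathrm ikM_0+z_k,\qquad M_0=\frac{\zeta}{\Gamma_\infty}.$$

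By Step 2, $z_k=1/\Gamma_k-1+O(m^{-2})$, uniformly in $k$. So $\operatorname{Re}z_k\ge0.1$ and $|z_k|=O(m)$.

Apply Lemma 3 with $T=m^{20}$, an odd $K\in[m^{13},m^{13}+1]$, and $\rho$ of order $m^{-2}$. Then $|e_k|=O(m^{-18}\ln m)$, and the heterogeneity is at most $m^{24}$. The difference $|G_k-1/Y_k|$ is at most $2|e_k|$ for $k\le K$, and is $O(m/(kM_0)^2)$ for $k>K$. Its sum over $k$ is $O(m^{-4})$. Since $|k\hat v_k|\le m$,

$$\|w-\tilde W\|_{C^1}=O(m^{-3}).$$

The function $\tilde W$ is an exponentially weighted average of past values of $W$. Values more than $\lambda/2$ in the past have total weight $e^{-\lambda/(2\zeta)}$, which is smaller than any power of $1/m$.

By (W2), $w(t_l)=W(t_l^-)+O(m^{-3})$, and $w$ is strictly increasing on $[t_l-\lambda/2,t_l]$. By (W3), and because $q$ has order $1/m$, we have $w\le w(t_l)-q/2$ on $[t_l-\pi,t_l-\lambda/2]$. This proves (13).

By (W1), the thresholds are distinct and the widths equal $\beta m+O(1)\ge c'\sqrt m$. Taking $m=\lfloor\kappa^{1/24}\rfloor$ completes the proof. ∎

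*Proof of Theorem 4.* Write $a_j=\dot\omega_j$ and $q_j=\dot p^M_j$. Let $L(\eta)$ be the Laplacian with weights $B_{ij}\cos\eta_{ij}$. Between switches,

$$M_j\dot a_j=q_j-A_ja_j-(L(\eta)\omega)_j,\qquad\tau_j\dot q_j=-q_j-\alpha_ja_j.$$

Expanding (8) gives

$$V=\sum_j\Big[\frac{A_j\omega_j^2}{2}+M_j\omega_ja_j+\frac{TM_ja_j^2}{2}+\frac{(p^M_j)^2+T\tau_jq_j^2}{2\alpha_j}\Big]+\frac T2\omega^TL(\eta)\omega+\sum_l\gamma_ld_l\sigma_l.$$

Differentiate and substitute $p^M_j=-\tau_jq_j-\alpha_j\omega_j$. The cross terms cancel, leaving

$$\dot V=-\sum_j\Big[(TA_j-M_j)a_j^2+\frac{T+\tau_j}{\alpha_j}q_j^2\Big]-\sum_{(i,j)\in E}B_{ij}\dot\eta_{ij}^2\Big(\cos\eta_{ij}+\frac T2\dot\eta_{ij}\sin\eta_{ij}\Big).\tag{16}$$

If $d^c_j$ jumps by $\Delta$, then $a_j$ jumps by $-\Delta/M_j$ and $q_j$ is unchanged. The contribution of bus $j$ to the change of $V$ is

$$-\sum_l\chi_ld_l\big(\omega_j+Ta_j(t^-)-\gamma_l\big)+\frac{T\Delta^2}{2M_j}\le-\frac12\sum_ld_l\Big(h_l-\frac{Td_l}{M_j}\Big).\tag{17}$$

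The sums run over the switching loads at that bus, and the inequality uses (4) and Assumption 2.

By (1), the allocation in the first term of (8) is feasible, and its injections are balanced by the current flows. While all $|\eta_{ij}|<\pi/2$, the other terms of (8) are nonnegative. Thus $V$ is at least the cost of this allocation, and hence at least $\mathcal C^{\rm opt}$.

Suppose that $V\le V(0)$ and all $|\eta_{ij}|\le\bar\eta$ at some time. Then $\frac T2B_{ij}\dot\eta_{ij}^2\cos\bar\eta\le E_0$. By (ii), the last bracket in (16) is at least

$$\cos\bar\eta-\sin\bar\eta\,\sqrt{\frac{TE_0}{2B_{ij}\cos\bar\eta}}>0.$$

For a short further time this bracket stays positive and all $|\eta_{ij}|<\pi/2$. By (16) and (17), $V\le V(0)$ during that time. By (i), the current injections are also balanced by some angle differences $\eta'$ bounded by $\bar\eta$. Equality of the injections implies

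$$\sum_{(i,j)\in E}B_{ij}(\sin\eta_{ij}-\sin\eta'_{ij})(\eta_{ij}-\eta'_{ij})=0,$$

so $\eta=\eta'$. Both bounds therefore persist. They are also preserved at limits of such time intervals, since $\eta$ is continuous and $V$ only jumps down. Hence they hold for all times, and summing (17) proves (9).

After the last switch the system is a smooth differential equation. The trajectory is bounded, since $V$ bounds $p^M$ and $q$, and hence $\omega$. By LaSalle's principle and (16), $q=0$ and $\dot\eta=0$ on its limit set. There $p^M$ and $\omega_j=-p^M_j/\alpha_j$ are constant.

For the final value of $\sigma$, power balance determines $\omega$, and the uniqueness just shown determines $\eta$. The solution thus converges to one equilibrium, whose cost is at most $V(0)$. For linear flows, the last bracket in (16) equals $1$, and no restriction is needed. ∎

*Proof of Proposition 1.* At equilibrium, $p^{M,\star}_j=-\alpha_j\omega^\star$ and $d^{u,\star}_j=A_j\omega^\star$. Convexity of the quadratic terms and the balance constraint give, for every feasible allocation,

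$$\mathcal C(p^M,\sigma,d^u)-\mathcal C^\star\ge\sum_l(\gamma_l-\omega^\star)\,d_l\,(\sigma_l-\sigma_l^\star),$$

where $\mathcal C^\star$ is the equilibrium cost. A term is negative only if the load is off with $\omega^\star>\gamma_l$, or on with $\omega^\star<\gamma_l$. In both cases Definition 1 gives $|\gamma_l-\omega^\star|\le h_l/2$. ∎

## References

[1] A. Kasis, N. Monshizadeh and I. Lestas, "Primary frequency regulation in power grids with on-off loads: chattering, limit cycles and convergence to optimality," arXiv:1908.08077.

[2] A. Kasis, N. Monshizadeh and I. Lestas, "Secondary frequency control with on-off load side participation in power networks," arXiv:1708.09351.

[3] A. Kasis, S. Timotheou and M. Polycarpou, "Optimal secondary frequency regulation with on-off loads in power networks," arXiv:2105.03158.

[4] A. Kasis and I. Lestas, "Frequency regulation with thermostatically controlled loads: aggregation of dynamics and synchronization," arXiv:2002.06649.

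[5] C. Zhao, U. Topcu, N. Li and S. Low, "Design and stability of load-side primary frequency control in power systems," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[6] A. Kasis, E. Devane, C. Spanias and I. Lestas, "Primary frequency regulation with load-side participation, Part I: Stability and optimality," *IEEE Trans. Power Syst.*, vol. 32, 2017.

[7] V. A. Yakubovich, "The method of matrix inequalities in the theory of stability of non-linear controlled systems. III. Absolute stability of systems with hysteresis non-linearities," *Avtomat. i Telemekh.*, vol. 26, no. 5, pp. 753–763, 1965.

[8] N. E. Barabanov and V. A. Yakubovich, "Absolute stability of control systems having one hysteresis-like nonlinearity," *Avtomat. i Telemekh.*, no. 12, pp. 5–12, 1979.

[9] V. A. Yakubovich, G. A. Leonov and A. Kh. Gelig, *Stability of Stationary Sets in Control Systems with Discontinuous Nonlinearities*. World Scientific, 2004.

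[10] T. Paré, A. Hassibi and J. How, "A KYP lemma and invariance principle for systems with multiple hysteresis non-linearities," *Int. J. Control*, vol. 74, 2001.

[11] Ya. Z. Tsypkin, *Relay Control Systems*. Cambridge University Press, 1984.

[12] K. J. Åström, "Oscillations in systems with relay feedback," in *Adaptive Control, Filtering, and Signal Processing*. Springer, 1995, pp. 1–25.

[13] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, 1968.

[14] R. Pates and E. Mallada, "Robust scale-free synthesis for frequency control in power systems," *IEEE Trans. Control Netw. Syst.*, vol. 6, 2019.

[15] R. M. Foster, "A reactance theorem," *Bell Syst. Tech. J.*, vol. 3, 1924.
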